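# On the Last-Iterate Sample Complexity of Policy Gradient Methods in General Utility Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with general utilities (RLGU), an agent maximizes a concave function of its occupancy measure. For large state spaces, Barakat et al. (2025) proved that the last iterate of a policy gradient method is $\epsilon$-optimal after $\tilde{\mathcal O}(m\epsilon^{-4})$ samples. They assume an $m$-dimensional occupancy model and a locally invertible policy parametrization. We prove a last-iterate bound of $\tilde{\mathcal O}(\epsilon^{-2})$ for a natural policy gradient method that rarely updates its pseudo-reward. It needs no occupancy model, no invertibility, and less smoothness. In linear MDPs it holds with online access only, for non-separable utilities and with no residual error. With a generative model it is optimal in both $\epsilon$ and the feature dimension, up to logarithms. When an occupancy model is available, smoothness in Hellinger distance suffices. This gives $\tilde{\mathcal O}(m\epsilon^{-2})$ for entropy and KL objectives, with polylogarithmic dependence on the number of states. For exact gradients we prove an $\mathcal O(1/T)$ rate with no distribution mismatch coefficient.

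## 1 Introduction

Many sequential decision problems score a policy by a nonlinear function of its state-action occupancy measure. Examples are the entropy in pure exploration (Hazan et al., 2019) and the divergence from an expert in imitation learning (Ho and Ermon, 2016). RLGU treats these problems together (Zhang et al., 2020).

Policy gradient (PG) methods apply to RLGU once the reward is replaced by the gradient of the utility. This *pseudo-reward* depends on the current occupancy measure, which is unknown and changes at every step. Existing guarantees have the following limitations.

- In the tabular setting, the gradient domination inequality of Barakat et al. (2025) involves a mismatch coefficient that can be as large as the state space.
- In large spaces, their last-iterate bound is $\tilde{\mathcal O}(m\epsilon^{-4})$. Lin et al. (2026) reach $\tilde{\mathcal O}(\epsilon^{-2})$ in linear MDPs, but on average over the iterates, up to a projection error, and for utilities whose gradient is coordinatewise local. For the entropy, the smoothness constants in both works grow with the number of states.

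**Main contributions.**

- In the tabular setting, exact natural policy gradient (NPG) converges at rate $\mathcal O(1/T)$, independently of the number of states and of the initial distribution (Theorem 1).
- Beyond the tabular setting, $\tilde{\mathcal O}(\epsilon^{-1})$ occupancy estimates, each built from $\tilde{\mathcal O}(\epsilon^{-1})$ samples, suffice for last-iterate optimality (Theorem 2 and Corollary 1). This gives total complexity $\tilde{\mathcal O}(\epsilon^{-2})$ in linear MDPs, with a matching lower bound (Theorem 3). The same rate holds for smooth policy parametrizations up to a transfer error (Corollary 2).

**Related Works.** Zhang et al. (2021) and Barakat et al. (2023) obtain $\tilde{\mathcal O}(\epsilon^{-2})$ by variance reduction, under invertibility assumptions of the kind discussed in Section 4.1. Ganesh and Aggarwal (2026) obtain this rate for concave functions of finitely many returns. Marin Moreno et al. (2024) analyze model-based mirror descent for concave utilities, and Lu et al. (2026) analyze projected Q-ascent.

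Our analysis combines three known ideas: the KL potential for NPG (Agarwal et al., 2021), gradients at shifted points viewed as inexact oracles (Devolder et al., 2014), and the last-iterate argument of Shamir and Zhang (2013). Other tools are credited where they are used.

**Notation.** $\Delta(\mathcal X)$ is the simplex over $\mathcal X$, and $\|v\|_A^2=v^\top Av$. The Hellinger distance is given by $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. It satisfies $\frac14\|p-q\|_1^2\le h^2(p,q)\le \mathrm{KL}(p\|q)$. We set
$$|g|_*=\tfrac12(\max g-\min g)=\max\{\langle g,v\rangle:\ \textstyle\sum_x v(x)=0,\ \|v\|_1\le1\}.$$
The notation $\tilde{\mathcal O}$ hides polylogarithmic factors in $1/\epsilon$, the number of actions and the problem constants, but not in the number of states.

## 2 Problem Formulation

**MDP with General Utility.** Let $\mathcal S$ and $\mathcal A$ be finite, with $|\mathcal A|\ge2$, and let $\mathcal X=\mathcal S\times\mathcal A$. The transition kernel is $\mathcal P$, the initial distribution is $\rho$, and the discount factor is $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A stationary policy $\pi$ has occupancy measures
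$$d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\rho,\pi}(s_t=s),\qquad \lambda^\pi(s,a)=d^\pi(s)\pi(a|s).$$
The set of all $\lambda^\pi$ is a convex polytope. For a reward $r$, let $Q^\pi_r$ and $V^\pi_r$ be the usual discounted value functions. For any two policies $u,\pi$, the performance difference lemma reads
$$\langle r,\lambda^u-\lambda^\pi\rangle=\mathbb E_{s\sim d^u}\langle Q^\pi_r(s,\cdot),\,u(\cdot|s)-\pi(\cdot|s)\rangle. \tag{1}$$

**Policy optimization.** Given a known utility $F:\Delta(\mathcal X)\to\mathbb R$, we compete with $F^\star=\max_\pi F(\lambda^\pi)$. The maximum is over all stationary policies and is attained at some $\pi^\star$. Define
$$D(u,\pi)=\mathbb E_{s\sim d^u}\mathrm{KL}\big(u(\cdot|s)\|\pi(\cdot|s)\big),\qquad B_F(\lambda,\lambda')=F(\lambda')+\langle\nabla F(\lambda'),\lambda-\lambda'\rangle-F(\lambda).$$

Running $\pi$ and stopping with probability $1-\gamma$ at each step gives an exact sample from $\lambda^\pi$. We count samples in *rollouts*. Every rollout below has expected length $\tilde{\mathcal O}(H)$.

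## 3 Global Optimality in the Tabular Setting

We begin with the conditions on the utility. The first is in force throughout.

**Assumption 1 (Concavity).** $F$ is concave and continuously differentiable on $\Delta(\mathcal X)$, with $\|\nabla F\|_\infty\le G$.

**Assumption 2 (Utility smoothness).** For some $L>0$, one of the following holds for all $\lambda,\lambda'\in\Delta(\mathcal X)$:

- (a) $\|\nabla F(\lambda)-\nabla F(\lambda')\|_\infty\le L\|\lambda-\lambda'\|_1$;
- (b) $B_F(\lambda,\lambda')\le 2L\,h^2(\lambda,\lambda')$.

The Euclidean conditions of Barakat et al. (2025) imply the gradient bound and (a), with the same constants. Condition (a) gives $B_F(\lambda,\lambda')\le\frac L2\|\lambda-\lambda'\|_1^2$, and hence implies (b).

We use two lemmas, proved in Appendix B.1.

**Lemma 1.** For all policies $u,\pi$, we have $h^2(\lambda^u,\lambda^\pi)\le H\,D(u,\pi)$.

**Lemma 2.** Under Assumption 2(a), $|\nabla F(\lambda)-\nabla F(\lambda')|_*^2\le L\langle\nabla F(\lambda')-\nabla F(\lambda),\lambda-\lambda'\rangle$.

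Write $\lambda_t=\lambda^{\pi_t}$. For tabular softmax policies, exact NPG is the update
$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(\eta\,Q^{\pi_t}_{r_t}(s,a)\big),\qquad r_t=\nabla F(\lambda_t).$$

**Theorem 1 (Mismatch-free rate).** *Let Assumption 2(a) hold, let $\pi_0$ be uniform, and let $0<\eta\le1/(2LH^3)$. Then for every $\rho$ and every $T\ge0$,*
$$F^\star-F(\lambda_T)\le\frac{2\eta^{-1}\log|\mathcal A|+8GH}{T+1}.$$

Two comparisons place this bound.

- The $\mathcal O(1/T)$ bound of Lu et al. (2026) carries the factor $(\min_s\rho(s))^{-2}\ge|\mathcal S|^2$. Here $\rho$ may be a point mass.
- For linear $F$, the constant $L$ can be arbitrarily small, and we recover the NPG rate of Agarwal et al. (2021) up to constants. Their proof telescopes the values of a fixed reward. We telescope those of the optimal pseudo-reward and absorb the discrepancy into the regret.

*Proof.* Let $\lambda^\star=\lambda^{\pi^\star}$, $d^\star=d^{\pi^\star}$ and $r^\star=\nabla F(\lambda^\star)$. Set $g_t=\langle r_t,\lambda^\star-\lambda_t\rangle$ and $\zeta_t=|r_t-r^\star|_*$. Concavity gives $F^\star-F(\lambda_t)\le g_t$. Optimality gives $\langle r^\star,\lambda^\star-\lambda_t\rangle\ge0$, so Lemma 2 yields $\zeta_t^2\le Lg_t$.

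At each state, which we omit from the notation, the update rule and Pinsker's inequality give
$$J_t:=\eta\langle Q^{\pi_t}_{r_t},\pi_{t+1}-\pi_t\rangle=\mathrm{KL}(\pi_{t+1}\|\pi_t)+\mathrm{KL}(\pi_t\|\pi_{t+1})\ge\|\pi_{t+1}-\pi_t\|_1^2.$$
By (1) and Lemma 1,
$$F(\lambda_{t+1})-F(\lambda_t)=\langle r_t,\lambda_{t+1}-\lambda_t\rangle-B_F(\lambda_{t+1},\lambda_t)\ge(\eta^{-1}-2LH)\,D(\pi_{t+1},\pi_t)\ge0.$$
It therefore suffices to bound $\sum_{t\le T}g_t$.

At each state we also have
$$\eta\langle Q^{\pi_t}_{r_t},\pi^\star-\pi_t\rangle=\mathrm{KL}(\pi^\star\|\pi_t)-\mathrm{KL}(\pi^\star\|\pi_{t+1})+\mathrm{KL}(\pi_t\|\pi_{t+1}).$$
Averaging over $d^\star$ and summing over $t$ gives
$$\eta\sum_{t\le T}g_t\le\log|\mathcal A|+\sum_{t\le T}\mathbb E_{d^\star}J_t. \tag{2}$$

Since $|Q^{\pi_t}_{r_t}-Q^{\pi_t}_{r^\star}|_*\le H\zeta_t$,
$$\langle Q^{\pi_t}_{r^\star},\pi_{t+1}-\pi_t\rangle\ge\frac{J_t}\eta-H\zeta_t\sqrt{J_t}\ge\frac{J_t}{2\eta}-\frac{\eta H^2\zeta_t^2}2.$$
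Apply the performance difference lemma with initial distribution $d^\star$, and keep the nonnegative term $J_t$ only at time zero:
$$\mathbb E_{d^\star}\big[V^{\pi_{t+1}}_{r^\star}-V^{\pi_t}_{r^\star}\big]\ge\frac{\mathbb E_{d^\star}J_t}{2\eta}-\frac{\eta H^3\zeta_t^2}2.$$
The left side telescopes to at most $2GH$. Hence $\sum_t\mathbb E_{d^\star}J_t\le4\eta GH+\eta^2H^3L\sum_tg_t$. Substituting in (2) and using $\eta H^3L\le\frac12$ completes the proof. ∎

## 4 Global Optimality Beyond the Tabular Setting

### 4.1 Challenges for Large-scale RLGU

The first difficulty is statistical. Barakat et al. (2025) treat the occupancy error as a gradient error. They then spend $\tilde{\mathcal O}(m\epsilon^{-2})$ samples at each of $\tilde{\mathcal O}(\epsilon^{-2})$ iterations. We reduce both factors.

The second difficulty is to pass from local to global information. Their overparametrization assumption asks that $\theta\mapsto\lambda^{\pi_\theta}$ have uniformly Lipschitz local inverses. If neighborhoods are taken relative to the occupancy polytope, no softmax class has this property.

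**Proposition 1.** *Let $\theta\mapsto\pi_\theta$ be continuous on $\mathbb R^p$, with all probabilities positive. There is no $l<\infty$ such that every $\theta$ has a neighborhood mapped bijectively, with $l$-Lipschitz inverse, onto a neighborhood of $\lambda^{\pi_\theta}$ in the occupancy polytope.*

*Proof.* Suppose $l$ exists. Let $c:[0,1]\to\Delta(\mathcal X)$ be the segment from $\lambda^{\pi_{\theta_0}}$ to the occupancy measure of a deterministic policy. Consider the set of $t$ for which some $\theta$ satisfies $\lambda^{\pi_\theta}=c(t)$ and $\|\theta-\theta_0\|\le lt\|c(1)-c(0)\|$. It contains $0$ and is closed by compactness. Its maximum is $1$, since otherwise a local inverse would produce a larger element. But $c(1)$ vanishes at some $(s,a)$ with $\rho(s)>0$, which contradicts positivity. ∎

We therefore work with the potential $D$ instead.

### 4.2 Occupancy Measure Estimation

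Given $n$ independent samples $x_i=(s_i,a_i)$ from $\lambda^\pi$, we choose the estimator $\hat\lambda$ according to the case of Assumption 2.

**Case (a): empirical measure.** Let $\hat\lambda=\frac1n\sum_i\delta_{x_i}$, stored as a list of $n$ points. In this case we set $m=1$.

**Case (b): maximum likelihood.** Let $\hat\lambda(s,a)=p_{\hat\omega}(s)\pi(a|s)$, where $\hat\omega$ maximizes $\sum_i\log p_\omega(s_i)$ over $\Omega$. In this case only, we adopt the model assumption of Barakat et al. (2025).

**Assumption 3 (Occupancy model).** The set $\Omega\subset[-B_\omega,B_\omega]^m$ is compact, and $\{p_\omega\}_{\omega\in\Omega}\subset\Delta(\mathcal S)$ contains every $d^\pi$. Moreover, $|p_\omega(s)-p_{\omega'}(s)|\le c(s)\|\omega-\omega'\|_\infty$ with $\sum_sc(s)\le B_L$.

The empirical measure can be at $\ell_1$ distance almost $2$ from $\lambda^\pi$. It still gives an accurate linearization of $F$.

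**Proposition 2.** *Let $r=\nabla F(\hat\lambda)$. There is a random variable $\xi\ge0$ such that, simultaneously for all $\lambda,\lambda'\in\Delta(\mathcal X)$,*
$$F(\lambda')-F(\lambda)\le\langle r,\lambda'-\lambda\rangle+4L\,h^2(\lambda,\lambda^\pi)+\xi. \tag{3}$$
*It satisfies $\mathbb E\xi\le\epsilon_{\rm occ}$, where*
$$\epsilon_{\rm occ}=\frac{3L}n\ \text{ in case (a)},\qquad\epsilon_{\rm occ}=\frac{16L\,(1+m\log\lceil2B_\omega B_Ln\rceil)}n\ \text{ in case (b)}.$$

The error is of order $1/n$ rather than $1/\sqrt n$. Inequality (3) also stays valid after the policy has moved, so one estimate can serve many updates.

**Proposed Algorithm.** The routine Actor below performs one stochastic NPG step for a given reward, using fresh samples.

> **Algorithm 1: NPG with lazy pseudo-rewards**
>
> **Input:** $T,K,n\ge1$, $\eta>0$, and the uniform policy $\pi_0$.
>
> **For** $t=0,\dots,T-1$:
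> 1. If $K$ divides $t$, build $\hat\lambda$ from $n$ fresh samples of $\lambda^{\pi_t}$ and set $r_t=\nabla F(\hat\lambda)$. Otherwise set $r_t=r_{t-1}$.
> 2. Set $\pi_{t+1}=\mathrm{Actor}(\pi_t,r_t,\eta)$.
>
> **Return:** $\pi_T$.

### 4.3 Global Optimality for NPG with Lazy Pseudo-Rewards

From the actor we need only the usual one-step inequality of standard RL. We verify it for explicit actors below.

**Assumption 4 (Actor).** There are $b\ge0$ and $\sigma\ge G$ with the following property. Let $(\pi,r)$ be any input that the algorithm can produce. Let $u$ be $\pi^\star$ or any policy that it can produce. Then $\pi^+=\mathrm{Actor}(\pi,r,\eta)$ satisfies
$$\mathbb E\,D(u,\pi^+)\le D(u,\pi)-\eta\langle r,\lambda^u-\lambda^\pi\rangle+\eta b+\eta^2\sigma^2. \tag{4}$$

From now on we enlarge $L$ if necessary so that $L\ge G$, and we take $\epsilon\in(0,G]$.

**Theorem 2 (Last-iterate global optimality).** *Let Assumptions 2 and 4 hold, together with Assumption 3 in case (b). Let $\ell=1+\log(T+1)$, and suppose $\eta(K-1)\le1/(128\,\ell LH)$. Then Algorithm 1 satisfies*
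$$\mathbb E\big[F^\star-F(\lambda^{\pi_T})\big]\le\frac{4\log|\mathcal A|}{\eta T}+8\ell\,\big(\eta\sigma^2+\epsilon_{\rm occ}+b\big).$$

The bound has no term for the staleness of the pseudo-reward, even though the total step size between refreshes can be constant up to a logarithm. The proof shows that the squared drift within a block is controlled by the optimality gap at the start of that block.

**Corollary 1.** *Let $T$ be the least integer with $T\ge512\,\ell\sigma^2\epsilon^{-2}\log|\mathcal A|$, and set*
$$\eta=\frac{\epsilon}{32\ell\sigma^2},\qquad K=1+\Big\lfloor\frac{\sigma^2}{4LH\epsilon}\Big\rfloor.$$
*Choose $n=\tilde{\mathcal O}(mL/\epsilon)$ so that $\epsilon_{\rm occ}\le\epsilon/(16\ell)$. Under the assumptions of Theorem 2, the expected gap is at most $\epsilon+8\ell b$. The algorithm uses $\tilde{\mathcal O}(\sigma^2\epsilon^{-2})$ actor calls and $\tilde{\mathcal O}(mHL^2\epsilon^{-2})$ further rollouts.*

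*Proof.* The terms of Theorem 2 other than $8\ell b$ are at most $\epsilon/4$, $\epsilon/4$ and $\epsilon/2$. There are $\lceil T/K\rceil=\tilde{\mathcal O}(LH/\epsilon)$ refreshes, each of $n$ rollouts. ∎

**Linear MDPs.** Following Jin et al. (2020), suppose $\mathcal P(s'|x)=\langle\phi(x),\mu(s')\rangle$. The map $\phi:\mathcal X\to\mathbb R^d$ is known and satisfies $\|\phi\|_2\le1$. The map $\mu$ is unknown and satisfies $\|\sum_{s'}|\mu(s')|\|_2\le\sqrt d$. Pseudo-rewards need not be linear in $\phi$.

Fix a distribution $\nu$ on $\mathcal X$ and a positive definite matrix $\Lambda$. The actor draws $x\sim\nu$ and $s'\sim\mathcal P(\cdot|x)$. It then draws $x'$ from the occupancy measure of $\pi$ started at $s'$, and sets
$$\hat Q(\cdot)=r(\cdot)+\gamma H\,r(x')\,\phi(\cdot)^\top\Lambda^{-1}\phi(x),\qquad\pi^+(a|s)\propto\pi(a|s)e^{\eta\hat Q(s,a)}. \tag{5}$$
This takes one rollout. Appendix B.4 constructs $\nu$ and $\Lambda$.

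**Theorem 3 (Linear MDPs).** *Let Assumption 2(a) hold, so that $m=1$, or let Assumptions 2(b) and 3 hold. In a linear MDP, Algorithm 1 with the actor (5) achieves $\mathbb E[F^\star-F(\lambda^{\pi_T})]\le\epsilon$ with the following numbers of rollouts.*

1. *With a generative model: $\tilde{\mathcal O}\big((dH^2G^2+mHL^2)\,\epsilon^{-2}\big)$.*
2. *With trajectories from $\rho$ only, including an exploration phase: $\tilde{\mathcal O}\big((\mathrm{poly}(d,H)\,G^2+mHL^2)\,\epsilon^{-2}\big)$.*

*Conversely, let $d\ge4$, $\gamma\ge1/2$ and $G=L=1$. For small $\epsilon$, every algorithm with this guarantee needs $\Omega(d\epsilon^{-2})$ rollouts on some instance satisfying Assumption 2(a), even with a generative model.*

**Remark 1 (Entropy and KL).** For $q:\mathcal X\to(0,1]$ and $\tau\in[0,1]$, let
$$F_\tau(\lambda)=-\sum_x(\lambda(x)+\tau)\log\frac{\lambda(x)+\tau}{q(x)}.$$
Then $F_0$ is the entropy if $q\equiv1$, and it is $-\mathrm{KL}(\lambda\|q)$ if $q$ is a distribution. For $\tau>0$, Appendix B.6 verifies Assumptions 1 and 2(b) with
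$$G=L=1+\log(1+1/\tau)+\log(1/\min q),$$
and shows $|F_\tau-F_0|\le|\mathcal X|\tau(G+1)$. Take $\tau$ of order $\epsilon/|\mathcal X|$, up to logarithms. Under Assumption 3, Theorem 3 then solves the *unsmoothed* problem at rate $\epsilon^{-2}$, with polylogarithmic dependence on $|\mathcal X|$ and $1/\min q$. For the same $\tau$, the $\ell_1$ and $\ell_2$ smoothness constants are of order $|\mathcal X|/\epsilon$.

**Smooth parametrizations.** Without linear structure, we use a transfer error in the sense of Agarwal et al. (2021). Write $z_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$.

**Assumption 5 (Policy parametrization).** The policy $\pi_{\theta_0}$ is uniform, and $z_\theta(x)$ is $\beta$-Lipschitz in $\theta$. There are $\alpha\ge0$ and $C,\mu_F>0$ such that, for all $\theta$ and $x$,
$$\|z_\theta(x)\|^2+\alpha\le C^2,\qquad \mathcal I_\theta:=\mathbb E_{\lambda^{\pi_\theta}}[z_\theta z_\theta^\top]+\alpha I\succeq\mu_FI.$$
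For all $\theta$, all $r\in\nabla F(\Delta(\mathcal X))$ and all $u\in\{\pi^\star\}\cup\{\pi_{\theta'}\}_{\theta'}$, the direction $w^\star=\mathcal I_\theta^{-1}\mathbb E_{\lambda^{\pi_\theta}}[Q_r^{\pi_\theta}z_\theta]$ satisfies
$$\mathbb E_{\lambda^u}\big[Q_r^{\pi_\theta}-V_r^{\pi_\theta}-z_\theta^\top w^\star\big]\le\epsilon_{\rm bias}.$$

The eigenvalue condition always holds with damping $\alpha=\mu_F$, whose effect is then part of $\epsilon_{\rm bias}$.

**Corollary 2.** *Let $F$ be as in Theorem 3, and let Assumption 5 hold in an arbitrary MDP. With the actor of Appendix B.5, the last iterate has expected gap at most $\epsilon+\tilde{\mathcal O}(\epsilon_{\rm bias})$ after*
$$\tilde{\mathcal O}\Big(\big[(\beta C^4H^2\mu_F^{-3}+C^2\mu_F^{-1})G^2+mHL^2\big]\epsilon^{-2}\Big)$$
*on-policy rollouts.*

### 4.4 Novelty and Comparison to Prior Work

**Comparison to Barakat et al. (2025).** For every concave utility they allow, the rate improves from $m\epsilon^{-4}$ to $\epsilon^{-2}$, with no occupancy model or likelihood oracle. We use NPG rather than vanilla PG. Their invertibility assumption is replaced by linear dynamics or by Assumption 5.

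**Comparison to Lin et al. (2026).** This is the closest result we know of. In addition to Assumption 2(a), they require each gradient coordinate to depend on boundedly many occupancy coordinates. Their $\tilde{\mathcal O}(\epsilon^{-2})$ bound controls the average gap of the iterates, up to the error of projecting onto a policy class. Theorem 3 removes the locality condition and the projection error, holds for the last iterate, and extends to case (b). Appendix A embeds their separable finite-horizon problems in our setting.

Their method has two advantages. It controls regret, and it keeps policies of fixed size, whereas our policy stores $\tilde{\mathcal O}(LH/\epsilon)$ pseudo-rewards. We have also not optimized the polynomial in part 2 of Theorem 3.

**Comparison to Ganesh and Aggarwal (2026).** They treat functions of finitely many returns by controlling the bias of the plug-in gradient. Corollary 2 treats functions of the whole occupancy measure, needs no debiasing, and holds for the last iterate. In exchange, our transfer condition ranges over more comparators and pseudo-rewards than the usual one.

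## 5 Conclusion

Smooth concave utilities can be optimized in large state spaces at the $\epsilon^{-2}$ rate of standard RL, with a single stationary policy as output. We leave open the optimal dependence on $H$, $L$ and $m$, and on $d$ in the online setting.

## References

- Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*.
- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *JCSS*.
- Barakat, A., Chakraborty, S., Yu, P., Tokekar, P., and Bedi, A. S. (2025). On the global optimality of policy gradient methods in general utility reinforcement learning. *NeurIPS*. arXiv:2410.04108.
- Barakat, A., Fatkhullin, I., and He, N. (2023). Reinforcement learning with general utilities: Simpler variance reduction and large state-action space. *ICML*.
- Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves. *Bernoulli*.
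- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*.
- Devolder, O., Glineur, F., and Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*.
- Ganesh, S. and Aggarwal, V. (2026). Breaking the bias barrier in concave multi-objective reinforcement learning. arXiv:2603.08518.
- Hazan, E., Kakade, S., Singh, K., and Van Soest, A. (2019). Provably efficient maximum entropy exploration. *ICML*.
- Ho, J. and Ermon, S. (2016). Generative adversarial imitation learning. *NeurIPS*.
- Huang, A., Chen, J., and Jiang, N. (2023). Reinforcement learning in low-rank MDPs with density features. *ICML*.
- Jin, C., Yang, Z., Wang, Z., and Jordan, M. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*.
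- Lin, M. Q., Magd, A., and Vaswani, S. (2026). Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678.
- Lu, M., Lin, M. Q., Chen, M., and Vaswani, S. (2026). Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694.
- Mannor, S. and Tsitsiklis, J. (2004). The sample complexity of exploration in the multi-armed bandit problem. *JMLR*.
- Marin Moreno, B., Brégère, M., Gaillard, P., and Oudjane, N. (2024). Efficient model-based concave utility reinforcement learning through greedy mirror descent. *AISTATS*.
- Mondal, W. U. and Aggarwal, V. (2024). Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. *AISTATS*.
- Neu, G. and Olkhovskaya, J. (2021). Online learning in MDPs with linear function approximation and bandit feedback. *NeurIPS*.
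- Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization. *ICML*.
- Sherman, U., Cohen, A., Koren, T., and Mansour, Y. (2024). Rate-optimal policy optimization for linear Markov decision processes. *ICML*.
- Tropp, J. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability*.
- Wachsmuth, D. and Wachsmuth, G. (2022). A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces. arXiv preprint.
- Wagenmaker, A., Chen, Y., Simchowitz, M., Du, S., and Jamieson, K. (2022). Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*. arXiv:2201.11206.
- Zhang, J., Koppel, A., Bedi, A. S., Szepesvári, C., and Wang, M. (2020). Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*.
- Zhang, J., Ni, C., Yu, Z., Szepesvári, C., and Wang, M. (2021). On the convergence and sample efficiency of variance-reduced policy gradient method. *NeurIPS*.

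## Appendix A. Extended Related Work Discussion

| Reference | Rate | Last iterate | Utility | Further condition or error |
|---|---|---|---|---|
| Barakat et al. (2025) | $m\epsilon^{-4}$ | yes | $\ell_2$-smooth | occupancy model, invertibility |
| Lin et al. (2026) | $\epsilon^{-2}$ | no | $\ell_1$-smooth, local gradient | linear MDP, projection error |
| Theorem 3, case (a) | $\epsilon^{-2}$ | yes | $\ell_1$-smooth | linear MDP |
| Theorem 3, case (b) | $m\epsilon^{-2}$ | yes | Hellinger-smooth | linear MDP, occupancy model |

**Finite horizon.** Given a problem with horizon $H_0$, append the time index to the state, add an absorbing state, and take $H=H_0+1$. The result is a linear MDP of dimension at most $dH_0+1$. The distribution at step $k$ equals the corresponding block of $\lambda$ times $H\gamma^{1-k}\le eH$. A separable utility is a sum of concave functions on $[0,1]$, and we continue each one affinely beyond $1$. Assumptions 1 and 2(a) then hold with constants $eHG$ and $(eH)^2L$.

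**High probability.** In case (a), run $\mathcal O(\log(1/\delta))$ independent copies. By Markov's inequality, each is $2\epsilon$-optimal with probability at least $1/2$. Keep the copy with the largest $F(\hat\lambda)$ on $n$ fresh samples. This estimate has bounded differences $2G/n$, and its bias is at most $2L/n$ by the bound on $\mathbb EZ$ in Appendix B.2. By McDiarmid's inequality, $n=\tilde{\mathcal O}(L/\epsilon+G^2\epsilon^{-2}\log(1/\delta))$ gives a $3\epsilon$-optimal policy with probability at least $1-\delta$.

## Appendix B. Proofs

We repeatedly use the identity
$$B_F(z,y)=B_F(z,x)+B_F(x,y)+\langle\nabla F(y)-\nabla F(x),z-x\rangle. \tag{6}$$

### B.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Stop a trajectory at an independent time $\tau$ with $\mathbb P(\tau\ge t)=\gamma^t$. By the chain rule, the KL divergence between the stopped trajectories of $u$ and $\pi$ is
$$\sum_t\gamma^t\,\mathbb E_u\mathrm{KL}\big(u(\cdot|s_t)\|\pi(\cdot|s_t)\big)=H\,D(u,\pi).$$
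The final state-action pairs have laws $\lambda^u$ and $\lambda^\pi$. Data processing and $h^2\le\mathrm{KL}$ finish the proof. ∎

**Lemma 2.** This is a local Baillon–Haddad inequality (cf. Wachsmuth and Wachsmuth, 2022). We include a proof because $F$ is only given on the simplex.

Suppose first that the $\ell_1$ balls of radius $\|x-y\|_1$ around $x$ and $y$, taken in the affine hull, lie in the simplex. Let $g=\nabla F(x)-\nabla F(y)$, and let $v$ attain the maximum defining $|g|_*$. Then $z=x+|g|_*v/L$ lies in the simplex, and (6) gives
$$0\le B_F(z,y)\le\frac{|g|_*^2}{2L}+B_F(x,y)-\frac{|g|_*^2}L.$$
Adding the same inequality with $x$ and $y$ exchanged proves the claim for this pair.

Now let $\lambda,\lambda'$ lie in the relative interior. Cut the segment into $N$ equal pieces, with $y_0=\lambda'$ and $y_N=\lambda$. For large $N$ the previous case applies to each piece, so
$$|\nabla F(\lambda)-\nabla F(\lambda')|_*^2\le N\sum_i|\nabla F(y_{i+1})-\nabla F(y_i)|_*^2\le L\sum_i\langle\nabla F(y_i)-\nabla F(y_{i+1}),\lambda-\lambda'\rangle.$$
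The sum telescopes. Continuity extends the inequality to the boundary. ∎

### B.2 Proof of Proposition 2

By concavity,
$$F(\lambda')\le F(\hat\lambda)+\langle r,\lambda'-\hat\lambda\rangle=F(\lambda)+\langle r,\lambda'-\lambda\rangle+B_F(\lambda,\hat\lambda).$$
It remains to show $B_F(\lambda,\hat\lambda)\le4Lh^2(\lambda,\lambda^\pi)+\xi$.

**Case (a).** Let
$$Z=B_F(\lambda^\pi,\hat\lambda)+B_F(\hat\lambda,\lambda^\pi)=\langle\nabla F(\hat\lambda)-\nabla F(\lambda^\pi),\lambda^\pi-\hat\lambda\rangle.$$
By (6) and Lemma 2,
$$B_F(\lambda,\hat\lambda)\le\tfrac L2\|\lambda-\lambda^\pi\|_1^2+Z+\sqrt{LZ}\,\|\lambda-\lambda^\pi\|_1\le L\|\lambda-\lambda^\pi\|_1^2+\tfrac32Z.$$
So we may take $\xi=\frac32Z$.

We bound $\mathbb EZ$ by the replace-one argument of Bousquet and Elisseeff (2002). Let $x'$ be a further independent sample, and let $\hat\lambda'$ be the empirical measure with $x_1$ replaced by $x'$. Using $\mathbb E\hat\lambda=\lambda^\pi$ and exchangeability,
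$$\mathbb EZ=\mathbb E\big[\nabla F(\hat\lambda)(x')-\nabla F(\hat\lambda)(x_1)\big]=\mathbb E\big[\nabla F(\hat\lambda')(x_1)-\nabla F(\hat\lambda)(x_1)\big]\le\frac{2L}n.$$

**Case (b).** By the triangle inequality for $h$, we may take $\xi=4Lh^2(\hat\lambda,\lambda^\pi)=4Lh^2(p_{\hat\omega},d^\pi)$. We bound its mean by the standard bracketing argument (see, e.g., Huang et al., 2023).

Cover $\Omega$ by $J\le\lceil2B_\omega B_Ln\rceil^m$ cubes of side $1/(nB_L)$. Let $q_j$ be the pointwise supremum of $p_\omega$ over the part of $\Omega$ in cube $j$. For each such $\omega$,
$$h^2(q_j,p_\omega)\le\sum_s\big(q_j(s)-p_\omega(s)\big)\le1/n.$$
Let $a_j=\sum_s\sqrt{q_j(s)d^\pi(s)}$. When $a_j>0$, the variable $W_j=a_j^{-n}\prod_i\sqrt{q_j(s_i)/d^\pi(s_i)}$ has mean one.

Let $\hat\jmath$ index a cube containing $\hat\omega$. By realizability, the product for $\hat\jmath$ is at least one. Hence $a_{\hat\jmath}>0$ and
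$$n(1-a_{\hat\jmath})\le-n\log a_{\hat\jmath}\le\log\sum_{j:a_j>0}W_j.$$
Jensen's inequality gives $\mathbb E(1-a_{\hat\jmath})\le(\log J)/n$. Also $h^2(q_{\hat\jmath},d^\pi)\le2(1-a_{\hat\jmath})+1/n$. The triangle inequality now yields $\mathbb Eh^2(p_{\hat\omega},d^\pi)\le4(1+\log J)/n$. ∎

### B.3 Proof of Theorem 2

For the analysis, run one extra iteration $t=T$. Let $\underline t=K\lfloor t/K\rfloor$ be the last refresh time, and define
$$\delta_t=\mathbb E[F^\star-F(\lambda_t)]\in[0,2G],\qquad y_t=4L\,\mathbb Eh^2(\lambda_t,\lambda_{\underline t}),$$
$$E=\eta\sigma^2+\epsilon_{\rm occ}+b,\qquad R=\frac{\log|\mathcal A|}\eta,\qquad c=4LH\eta(K-1)\le\frac1{32\ell}.$$

Let $u=\pi^\star$, or $u=\pi_j$ with $j\le t$. In both cases $u$ is determined before the actor draws its samples at time $t$, so (4) applies conditionally. Inequality (3), for the estimate built at time $\underline t$, holds for all $\lambda,\lambda'$ at once. It therefore applies to $\lambda_t$ and $\lambda^u$, although they depend on that estimate. Together these give
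$$\mathbb ED(u,\pi_{t+1})\le\mathbb ED(u,\pi_t)-\eta\,\mathbb E[F(\lambda^u)-F(\lambda_t)]+\eta(y_t+E). \tag{7}$$

**Drift within a block.** Fix a block starting at time $k$, and let $\bar y$ be the largest $y_t$ in it. Take $u=\pi_k$. Then $D(u,\pi_k)=0$ and $\mathbb E[F(\lambda_k)-F(\lambda_i)]=\delta_i-\delta_k\ge-\delta_k$. For $t$ in the block, summing (7) over $k\le i<t$ gives
$$\mathbb ED(\pi_k,\pi_t)\le\eta(K-1)(\delta_k+\bar y+E).$$
By Lemma 1, $\bar y\le c(\delta_k+\bar y+E)$. Since $c\le\frac12$, we obtain
$$a_t:=y_t+E\le2c\,\delta_{\underline t}+2E. \tag{8}$$

**From averages to single iterates.** Fix $N\le T$. Summing (7) with $u=\pi^\star$, and then with $u=\pi_j$, gives
$$\sum_{t=0}^N\delta_t\le R+\sum_{t=0}^Na_t,\qquad\sum_{t=j}^N(\delta_t-\delta_j)\le\sum_{t=j}^Na_t.$$
Let $S_j$ be the mean of $\delta_j,\dots,\delta_N$. For $j<N$,
$$S_{j+1}-S_j=\frac{S_j-\delta_j}{N-j}\le\Big(\frac1{N-j}-\frac1{N-j+1}\Big)\sum_{t=j}^Na_t.$$
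Add these inequalities to the bound on $S_0$. The total coefficient of $a_t$ is $1/\max(N-t,1)$, so
$$\delta_N=S_N\le\frac R{N+1}+2\sum_{t=0}^N\frac{a_t}{N-t+1}. \tag{9}$$

**End of the proof.** Let $A=\max_{N\le T}(N+K)(\delta_N-8\ell E)_+$. Since $\underline t+K\ge t+1$, we have $\delta_{\underline t}\le8\ell E+A/(t+1)$. Moreover,
$$\sum_{t=0}^N\frac1{N-t+1}\le\ell,\qquad\sum_{t=0}^N\frac1{(t+1)(N-t+1)}\le\frac{2\ell}{N+2}.$$
Substituting (8) in (9) therefore gives
$$\delta_N\le\frac R{N+1}+4\ell E+32c\ell^2E+\frac{8c\ell A}{N+2}\le8\ell E+\frac{R+A/4}{N+1}.$$

If $N\ge K-1$, then $N+K\le2(N+1)$, and so $(N+K)(\delta_N-8\ell E)\le2R+A/2$.

If $N\le K-2$, then $(N+K)\delta_N\le4G(K-1)\le c/\eta\le R$. Here we used $G\le L$ and $|\mathcal A|\ge2$.

Thus $A\le2R+A/2$, that is, $A\le4R$. It follows that $\delta_T\le4R/T+8\ell E$. ∎

### B.4 Proof of Theorem 3

The estimate (5) is a one-sample regression of the kind used by Neu and Olkhovskaya (2021), applied to the continuation value only. We have $Q^\pi_r=r+\phi^\top w$, where $w=\gamma\sum_{s'}\mu(s')V^\pi_r(s')$ belongs to
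$$\mathcal W=\{w:\ \|w\|_2\le\sqrt d\,GH,\ \max_x|\phi(x)^\top w|\le GH\}.$$
The variable $Y=\gamma Hr(x')$ satisfies $|Y|\le GH$ and $\mathbb E[Y|x]=\phi(x)^\top w$. With $\Sigma=\mathbb E_\nu[\phi\phi^\top]$, this gives
$$\mathbb E\hat Q-Q_r^\pi=\phi^\top\Lambda^{-1}(\Sigma-\Lambda)w. \tag{10}$$
At each state,
$$\mathrm{KL}(u\|\pi^+)-\mathrm{KL}(u\|\pi)=-\eta\langle\hat Q,u-\pi\rangle+\Psi,\qquad\Psi=\log\langle\pi,e^{\eta\hat Q}\rangle-\eta\langle\pi,\hat Q\rangle. \tag{11}$$
Hoeffding's lemma gives $\Psi\le\frac12\eta^2\max_a\hat Q^2$. If $\eta|\hat Q|\le1$, the inequality $e^v\le1+v+v^2$ also gives $\Psi\le\eta^2\langle\pi,\hat Q^2\rangle$.

**Part 1.** Restrict to the span of the features. By Kiefer and Wolfowitz (1960), some $\nu$ satisfies $\max_x\|\phi(x)\|^2_{\Sigma^{-1}}\le d$. Take $\Lambda=\Sigma$. Then $\hat Q$ is unbiased, and pointwise
$$|\hat Q|\le2dGH,\qquad\mathbb E\hat Q^2\le2G^2+2dG^2H^2.$$
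By (1) and (11), inequality (4) holds with $b=0$ and $\sigma^2=4dG^2H^2$ whenever $\eta\le1/(2dGH)$. The step size of Corollary 1 meets this condition, which proves part 1.

**Part 2: cited tools.** As in Sherman et al. (2024), we start with a reward-free phase. We use two known results.

*(T1) CoverTraj (Wagenmaker et al., 2022).* Consider an episodic linear MDP of horizon $\bar H$. Fix a step $k$, a confidence level $\delta$, and tolerances $v_1,\dots,v_q\in(0,1]$. The procedure uses at most
$$\mathrm{poly}\big(d,\bar H,q,\log\tfrac1\delta,\log\tfrac1{\min_iv_i}\big)\sum_{i\le q}\frac{2^i}{v_i}$$
episodes. With probability at least $1-\delta$, it partitions the unit ball into sets $U_1,\dots,U_{q+1}$ with two properties:

- Every policy, possibly nonstationary, has $\mathbb P(\phi(s_k,a_k)\in U_i)\le2^{1-i}$ for all $i\le q+1$.
- For $i\le q$, we have $\|\phi\|^2_{\Gamma_i^{-1}}\le v_i$ on $U_i$. Here $\Gamma_i$ is $I$ plus the sum of $\phi\phi^\top$ over a subset of the step-$k$ observations.

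A random initial state is handled by one dummy state and one extra feature coordinate.

*(T2) Matrix Chernoff bounds.* Let $0\preceq X_j\preceq I$ be a finite adapted sequence of $d\times d$ matrices, and let $\iota=\log(d/\delta)$. Each of the following holds with probability at least $1-\delta$:
$$\sum_jX_j\preceq2\sum_j\mathbb E_{j-1}X_j+\iota I,\qquad\sum_jX_j\succeq\tfrac12\sum_j\mathbb E_{j-1}X_j-\iota I.$$
These follow from the trace-exponential supermartingale of Tropp (2011), because $\log\mathbb Ee^X\preceq2\mathbb EX$ and $\log\mathbb Ee^{-X}\preceq-\frac12\mathbb EX$.

**Part 2: coverage.** Let $\delta=\epsilon/(6G)$, so that $\iota\ge1$. Let $N=2^q$, to be chosen later, and let $\bar H=\lceil H\log N\rceil$. Run (T1) for each step $0\le k<\bar H$, with $v_i=2^i/N$ and confidence $\delta/\bar H$. Pad with arbitrary episodes so that their total number $J$ is deterministic and
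$$1\le J/N\le\mathrm{poly}(d,H,q,\iota).$$

Let $X_j$ be the average of $\phi\phi^\top$ over the $\bar H$ steps of episode $j$. The matrix $\Gamma=I+\bar H\sum_jX_j$ dominates every $\Gamma_i$. Given $u$ and $k<\bar H$, apply (T1) to the policy that follows $u$ before time $k$ and then maximizes $\|\phi\|_{\Gamma^{-1}}$:
$$\mathbb E_u\max_a\|\phi(s_k,a)\|^2_{\Gamma^{-1}}\le\sum_{i\le q}2^{1-i}v_i+2^{-q}=\frac{2q+1}N.$$
Times $k\ge\bar H$ have total weight $\gamma^{\bar H}\le1/N$ in $d^u$. Hence, for all $u$,
$$\mathbb E_{s\sim d^u}\max_a\|\phi(s,a)\|^2_{\Gamma^{-1}}\le\frac{2q+2}N.$$

Define $\nu$ by choosing $(j,k)$ uniformly and running the policy of episode $j$ from $\rho$ up to time $k$. The actor (5) can then be implemented online. Moreover, $\Sigma=J^{-1}\sum_j\mathbb E_{j-1}X_j$.

Let $\hat\Sigma$ be the average of $\phi\phi^\top$ over $\lceil2N\iota\rceil$ fresh samples from $\nu$. Put $\Lambda=\hat\Sigma+I/N$ and $M=\Sigma+I/N$. By (T2),
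$$\Gamma\preceq2\bar HJ\iota\,M,\qquad\Lambda\succeq M/2.$$
These bounds and (T1) hold together on an event $\mathcal E$ of probability at least $1-3\delta$. On $\mathcal E$,
$$\sup_u\mathbb E_{s\sim d^u}\max_a\|\phi(s,a)\|^2_{\Lambda^{-1}}\le\kappa:=8\bar H\iota(q+1)\frac JN,\qquad\mathrm{tr}(\Lambda^{-1}\Sigma)\le2d.$$

**Part 2: bias and variance.** Condition on the data collected so far, and suppose $\mathcal E$ holds. By Cauchy–Schwarz,
$$\tfrac12\mathbb E\max_a\hat Q(s,a)^2\le G^2+G^2H^2\,\mathrm{tr}(\Lambda^{-1}\Sigma)\max_a\|\phi(s,a)\|^2_{\Lambda^{-1}}.$$
Together with (1), (10) and (11), this proves (4) for every $u$, with
$$\sigma^2=G^2(1+2d\kappa H^2),\qquad b=2\sqrt{2\kappa}\,\sup_{w\in\mathcal W}\|(\Sigma-\Lambda)w\|_{M^{-1}}.$$

For fixed $w\in\mathcal W$,
$$\mathbb E\|(\Sigma-\hat\Sigma)w\|^2_{M^{-1}}\le\frac1N\mathbb E\big[(\phi^\top w)^2\|\phi\|^2_{M^{-1}}\big]\le\frac{dG^2H^2}N,\qquad\|w/N\|_{M^{-1}}\le GH\sqrt{d/N}.$$
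Choose $w_1,\dots,w_d\in\mathcal W$ with maximal absolute determinant, a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every $w\in\mathcal W$ is a combination of them with coefficients in $[-1,1]$. Therefore
$$\mathbb E[b\,\mathbf 1_{\mathcal E}]\le6d^{3/2}GH\sqrt{\kappa/N}.$$

The parameters in Corollary 1 do not depend on $b$. Applying it conditionally on $\mathcal E$, and bounding the gap by $2G$ otherwise, we get
$$\mathbb E[F^\star-F(\lambda^{\pi_T})]\le\epsilon+48\,\ell\,d^{3/2}GH\sqrt{\kappa/N}+6G\delta.$$
Both $\kappa$ and $\ell$ grow at most polylogarithmically in $N$. So some $N=\tilde{\mathcal O}(\mathrm{poly}(d,H)G^2\epsilon^{-2})$ makes the right side at most $3\epsilon$. The rollout counts $J$, $\lceil2N\iota\rceil$ and $T$ are all of this form. Rescaling $\epsilon$ proves part 2.

**Lower bound.** This is the usual reduction from bandits. Take $d-2$ actions, a start state $s_0$, and two absorbing states $s_\pm$. From $s_0$, action $a$ leads to $s_+$ with probability $p_a$ and to $s_-$ otherwise. With one feature coordinate for each $(s_0,a)$ and one for each absorbing state, this is a linear MDP.

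Let $F(\lambda)=\sum_a\lambda(s_+,a)$, so that $F(\lambda^\pi)=\gamma\sum_a\pi(a|s_0)p_a$. Suppose the expected gap is at most $\epsilon$. By Markov's inequality, an action drawn from the output policy is $(2\epsilon/\delta_0)$-optimal with probability at least $1-\delta_0$. For a small absolute constant $\delta_0$, finding such an arm among $d-2$ Bernoulli arms takes $\Omega(d\epsilon^{-2})$ expected pulls on some instance (Mannor and Tsitsiklis, 2004, Theorem 1). Each rollout contains at most one pull. ∎

### B.5 Proof of Corollary 2

As observed by Mondal and Aggarwal (2024), the first-order error of an NPG step depends only on the bias of its direction.

Draw $x\sim\lambda^{\pi_\theta}$, and draw $x'$ from the occupancy measure of $\pi_\theta$ started at the pair $x$. Then $g=Hr(x')z_\theta(x)$ has mean $\mathcal I_\theta w^\star$ and norm at most $CGH$. Let $z_0,\dots,z_{J-1}$ be the scores of further independent samples from $\lambda^{\pi_\theta}$. The actor sets
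$$w_0=0,\qquad w_{i+1}=\Big(I-\frac{z_iz_i^\top+\alpha I}{C^2}\Big)w_i+\frac g{C^2},\qquad\theta^+=\theta+\eta w_J.$$
Each matrix in parentheses has norm at most one, so $\|w_J\|\le JGH/C$. By independence,
$$\mathbb Ew_J-w^\star=-(I-\mathcal I_\theta/C^2)^Jw^\star,\qquad\|w^\star\|\le CGH/\mu_F.$$
Smoothness of $\log\pi_\theta$ gives
$$D(u,\pi_{\theta^+})\le D(u,\pi_\theta)-\eta\,\mathbb E_{\lambda^u}[z_\theta]^\top w_J+\tfrac12\beta\eta^2\|w_J\|^2.$$
By (1) and Assumption 5, inequality (4) holds with
$$b=\epsilon_{\rm bias}+\frac{C^2GH}{\mu_F}e^{-J\mu_F/C^2},\qquad\sigma^2=G^2+\frac{\beta J^2G^2H^2}{2C^2}.$$
Choose $J=\tilde{\mathcal O}(C^2/\mu_F)$ so that the second term of $b$ is at most $\epsilon/(8\ell)$. Each actor call uses $J+1$ rollouts. Corollary 1 and a rescaling of $\epsilon$ finish the proof. ∎

### B.6 Proof of the claims in Remark 1

We use a pointwise form of an inequality of Birgé and Massart (1998): for $a,b>0$,
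$$a\log(a/b)-a+b\le\big(2+\log_+(a/b)\big)(\sqrt a-\sqrt b)^2.$$
To check it, put $v=\sqrt{a/b}$.

- For $v\ge1$, it reads $2(2v-1)\log v\le(v-1)(3v-1)$. This follows from $\log v\le(v^2-1)/(2v)$ and $(2v-1)(v+1)\le v(3v-1)$.
- For $v\le1$, put $y=1/v$. It reads $y^2-4y+3+2\log y\ge0$. The left side vanishes at $y=1$ and has derivative $2(y-1)^2/y$.

Apply the inequality with $a=\lambda(x)+\tau$ and $b=\lambda'(x)+\tau$, and sum over $x$. Adding $\tau$ to both arguments does not increase $|\sqrt a-\sqrt b|$. Hence
$$B_{F_\tau}(\lambda,\lambda')\le\big(2+\log(1+1/\tau)\big)h^2(\lambda,\lambda')\le2L\,h^2(\lambda,\lambda').$$
The gradient has coordinates $-1-\log((\lambda(x)+\tau)/q(x))$, which are bounded by $G$. Finally, integrating the derivative in $\tau$ gives
$$|F_\tau-F_0|\le|\mathcal X|\int_0^\tau\Big(1+\log(1+1/v)+\log\frac1{\min q}\Big)dv\le|\mathcal X|\,\tau\,(G+1).\qquad∎$$
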